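# Online Fair Division with Budget Constraints: The Frontier for Arbitrary Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of indivisible goods to budgeted agents and charity. The target is $\alpha$-approximate feasible envy-freeness up to $k$ goods ($\alpha$-FEF$k$). Cohen, Teh, Goldberg, and Wooldridge proved that no positive factor is achievable without a bound $\gamma$ on the density spread. For identical agents and vanishingly small goods, they identified the optimal factor $1/(1+\ln\gamma)$. For arbitrary sizes, their guarantee is $1/\gamma$.

We determine the optimal deterministic factor for every $k\ge1$ and every $\gamma$, up to absolute constants, under common valuations and arbitrary agent-specific sizes and budgets. For $k=1$ it is exactly $1/\gamma$. For identical agents, it is $(1+o(1))\gamma^{-1/k}$ when $k$ is fixed, and it equals $1/(1+\ln\gamma)$ if and only if $k\ge1+\ln\gamma$. For identical agents we also show that exact FEF1 is achievable if and only if budgets are augmented by a factor of at least $1+\ln\gamma$, whatever the sizes. Finally, we extend the small-goods frontier to agent-specific sizes. With randomization and logarithmic $k$, we approach the same frontier for arbitrary valuations and sizes.

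## 1 Introduction

Many resources must be shared fairly among recipients with limited capacity. A shelter has finite storage for donations, and a server has finite memory for jobs. Fair division under generalized assignment constraints [3] models this by giving each agent a budget and each good a value and a size for every agent. Goods that no agent receives go to *charity*. An allocation is $\alpha$-FEF$k$ if each agent obtains an $\alpha$ fraction of the value of any set that she could afford from another recipient's bundle, once $k$ goods are removed from that set.

Cohen, Teh, Goldberg, and Wooldridge [5] introduced the online version of this model. Their main impossibility theorem says that, for each fixed $k$, no positive $\alpha$ can be guaranteed. They trace this to the *density spread*, the factor by which an agent's value per unit of size can vary. Suppose that the spread is at most $\gamma$, and write

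$$\ell:=1+\ln\gamma .$$

Under common valuations, their greedy algorithm is $(1/\gamma)$-FEF1. If sizes and budgets are also common, the optimal factor tends to $1/\ell$ as the largest size tends to zero.

For arbitrary sizes, these results leave an exponential gap. They also do not say whether removing more goods helps. Cohen et al. ask for the frontier with arbitrary and agent-specific sizes, and about the power of randomization. We obtain the following answers.

**The frontier for arbitrary sizes.** Under common valuations, with arbitrary agent-specific sizes and budgets, the optimal deterministic FEF$k$ factor is $\Theta(1/D_k(\gamma))$, where

$$
D_k(\gamma):=\begin{cases}\gamma^{1/k}\max\{1,\;k^2/\ell\}&\text{if }k<\ell,\\ \ell&\text{if }k\ge \ell.\end{cases}
$$

The constants do not depend on $k$, $\gamma$, or the number of agents (Theorem 5.1). This gives the rate in the impossibility theorem of [5], together with a matching algorithm. The greedy factor $1/\gamma$ is exactly optimal for $k=1$, but a second removal already gives $\Theta(1/\sqrt\gamma)$. For identical agents, the factor $1/\ell$ is attained with no size restriction precisely when $k\ge\ell$.

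**The extra capacity needed for exact FEF1.** Suppose that budgets are augmented by a factor $1+\varepsilon$. Exact FEF1 was known to be achievable for $\varepsilon\ge\gamma-1$, and for $\varepsilon>\ln\gamma$ if agents are identical and goods are small enough. For identical agents and arbitrary sizes, we show that it is achievable if and only if $\varepsilon\ge\ln\gamma$ (Theorem 6.1). The boundary case was open even for small goods.

**Heterogeneous agents.** The small-goods FEF1 frontier of [5] continues to hold with agent-specific sizes and budgets (Theorem 7.2). If valuations also differ, no deterministic guarantee exists even for $\gamma=1$ (Proposition 4.3). However, for arbitrary valuations and sizes, a randomized algorithm achieves the factor $(1-\eta)/\ell$ with high probability and logarithmic $k$ (Theorem 7.3). The threshold $1/\ell$ cannot be raised for any $k$.

## 2 Related Work

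**Fair division under budgets.** Barman et al. [3] introduced feasible envy-freeness for generalized assignment constraints. Hu et al. [7] and Lim and Teh [8] recently gave polynomial-time offline algorithms for fairness up to one good. The closest work to ours is [5], whose revised arXiv version we use for theorem numbers. For finite $\gamma$ and general $k$, it excludes factors above $\gamma/(2\gamma-1)$. It leaves open whether $1/\gamma$ is optimal for $k=1$. We reuse two of its ideas: comparing an agent's current value with the density of the arriving good, and favoring the poorest eligible agent.

**Online fair division.** Aleksandrov et al. [1] introduced the Like rule, which gives each good to a random agent who values it. Without budgets, Neoh and Teh [11] rule out deterministic approximations of proportionality and envy-freeness up to $k$ goods. Cohen, Teh, and Wooldridge [6] show that Like is $(1-\eta)$-EF$k$ with probability $1-\delta$ for $k=O(\eta^{-1}\log(n/\delta))$. Theorem 7.3 is a budgeted counterpart of their result, in which the agents competing for a good depend on earlier random choices. Biburger et al. [4] study online fairness under eligibility constraints rather than budgets.

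**Online knapsack and booking.** The ratio $1+\ln\gamma$ is optimal for online knapsack with small items [12]. Our integral capacity estimate and our sequences of increasing densities follow [12, 5]. Using a tiny item to block a large one is a classical knapsack argument [10]. The recurrence in our first lower bound resembles the one for $k$-search [9]. The thresholds in Section 7 adapt the nested booking limits analyzed by Ball and Queyranne [2].

## 3 Preliminaries

There are $n\ge1$ agents. Agent $i$ has an additive valuation $v_i\ge0$, additive sizes $s_i>0$, and a positive budget. Dividing $s_i$ by her budget, we assume that all budgets are $1$. A set $S$ is *feasible* for $i$ if $s_i(S)\le1$.

Goods arrive one at a time and reveal their values and sizes. Each is assigned at once, and permanently, to an agent or to charity. We write $A_j$ for the current bundle of recipient $j$. An algorithm with *online budget* $1+\varepsilon$ must maintain $s_i(A_i)\le1+\varepsilon$ for every agent. Unless stated otherwise, $\varepsilon=0$. Feasibility of a comparison set always refers to the budget $1$.

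### 3.1 Densities and Instance Classes

The *density* of $g$ for $i$ is $\rho_i(g):=v_i(g)/s_i(g)$. Call $g$ *relevant* to $i$ if $v_i(g)>0$ and $s_i(g)\le1$. Let $\rho_i^{\min}$ and $\rho_i^{\max}$ be the extreme densities of the goods relevant to $i$. We use three classes of instances:

- $\mathcal I_\gamma$ consists of the instances in which $\rho_i^{\max}\le\gamma\rho_i^{\min}$ for every agent with a relevant good.
- $\mathcal I^{\rm val}_\gamma\subseteq\mathcal I_\gamma$ also requires *common valuations*, $v_i=v$. Sizes, and hence the original budgets, may differ between agents.
- $\mathcal I^{\rm com}_\gamma\subseteq\mathcal I^{\rm val}_\gamma$ also requires $s_i=s$, so the agents are identical. This is the structured class of [5].

Algorithms know $\gamma\ge1$, but not the extreme densities.

### 3.2 Fairness and Optimal Factors

**Definition 3.1.** Let $\alpha\in(0,1]$. An allocation is *$\alpha$-FEF$k$* if, for every agent $i$, recipient $j\ne i$, and set $S\subseteq A_j$ feasible for $i$, some $X\subseteq S$ with $|X|\le k$ satisfies $v_i(A_i)\ge\alpha\,v_i(S\setminus X)$.

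For a given $n$, let $\alpha^{\rm val}_k(\gamma)$ and $\alpha^{\rm com}_k(\gamma)$ be the suprema of the FEF$k$ factors that deterministic online algorithms guarantee on $\mathcal I^{\rm val}_\gamma$ and $\mathcal I^{\rm com}_\gamma$, respectively. Clearly $\alpha^{\rm val}_k\le\alpha^{\rm com}_k$.

**Remark 3.2.** Our deterministic guarantees hold after every arrival and do not use the horizon. Our lower bounds hold even if the horizon is known and only the final allocation is judged. Indeed, each construction has bounded length and can be padded with zero-value goods. Padding does not change the spread and cannot repair a violation. Against a deterministic algorithm, the hard sequence can be fixed in advance by simulation.

## 4 Limits under Bounded Density Spread

Large goods create an obstacle that is absent from the small-goods limit. Let $k=1$ and consider one agent. She must take one of the first few tiny goods, since otherwise her value is zero. If many goods of size $1/2$ and density $1$ follow, she must take one of those too. She now has no room for goods of size $1/2$ and density $\gamma$, and her factor drops to about $1/\gamma$. The next theorem extends this example.

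**Theorem 4.1.** *Fix $n,k\ge1$. Suppose that a deterministic algorithm guarantees $(1/c)$-FEF$k$ on $\mathcal I^{\rm com}_\gamma$. Then:*

*(a) for every integer $d$ with $1\le d\le c$,*
$$\gamma\le\frac cd\Big(1+\frac cd\Big)^{k+d-2};$$

*(b) for every integer $m>k$,*
$$c\ \ge\ \frac{\ell+\ln(1-k/m)}{1-1/m}.$$

*Proof sketch.* Slowly increasing densities force the agent to spend capacity on goods that barely keep her satisfied. In (a), a tiny initial good costs her one of $k+d$ equal slots. In (b), the adversary switches to goods of size $1/m$ and density $\gamma$ as soon as they no longer fit.

The logarithmic barrier also applies to randomized algorithms. The following bound quantifies the impossibility for unbounded spread in [5, Proposition 4.3].

**Proposition 4.2.** *Fix $n\ge1$, $k\ge0$, and $\sigma>0$. Suppose that a randomized algorithm with online budget $1+\varepsilon$ is $\alpha$-FEF$k$ with probability at least $p$ on every fixed instance of $\mathcal I^{\rm com}_\gamma$ with sizes at most $\sigma$. Then $p\,\alpha\,\ell\le1+\varepsilon$.*

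Without common valuations, a bound on the spread gives no deterministic guarantee. The next statement is a version with charity of the impossibility in [11], for which we give a short direct proof. It shows that the guarantee of [5, Theorem 5.2] must depend on more than the spread.

**Proposition 4.3.** *For every $k\ge1$ and $\alpha\in(0,1]$, no deterministic algorithm guarantees $\alpha$-FEF$k$ on two-agent instances of $\mathcal I_1$, even with arbitrarily small goods.*

The proofs for this section are in Appendix A.

## 5 Matching Algorithms under Common Valuations

We can now state the main result.

**Theorem 5.1.** *For all $n,k\ge1$ and $\gamma\ge1$,*

$$\frac1{82\,D_k(\gamma)}\ \le\ \alpha_k^{\rm val}(\gamma)\ \le\ \alpha_k^{\rm com}(\gamma)\ \le\ \frac{2e}{D_k(\gamma)} .$$

*Moreover:*

*(a) $\alpha_1^{\rm val}(\gamma)=\alpha_1^{\rm com}(\gamma)=1/\gamma$.*

*(b) For fixed $k$, $\alpha_k^{\rm com}(\gamma)=(1+o(1))\,\gamma^{-1/k}$ as $\gamma\to\infty$.*

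*(c) If $k\ge\ell$, then $\alpha_k^{\rm com}(\gamma)=1/\ell$, and this factor is attained. If $k<\ell$, then $\alpha_k^{\rm com}(\gamma)<1/\ell$.*

*(d) If $k\ge\ell+1$, then $1/(\ell+1)\le\alpha_k^{\rm val}(\gamma)\le1/\ell$.*

### 5.1 Thresholds with a Surcharge

The threshold rule of [5] compares the density of a good with a multiple of the agent's current value. We add a surcharge proportional to the value of the good itself. A large good must then be denser than a small one to be accepted. The stricter test is affordable because, if a large good survives the removals, the removed goods were also large and little of the comparison set remains.

> **Algorithm 1: Surcharge$(b,r)$**, for real $b>0$ and integer $r\ge0$. On the arrival of $g$:
>
> 1. Agent $i$ *claims* $g$ if $s_i(g)\le\frac1{r+1}$ and $\;b\,v(A_i)+r\,v(g)<\rho_i(g)$.
> 2. A claiming agent is *eligible* if $g$ fits in her remaining online budget. Otherwise $g$ is *blocked* for her.
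> 3. Give $g$ to an eligible agent of least current value, or to charity if there is none.

Each arrival takes $O(n)$ arithmetic operations. Blocking can occur, so we need a condition under which it does no harm. Call agent $i$ *$(c,k)$-protected* if no good has yet been blocked for her, or if

$$c\,v(A_i)\ \ge\ \rho_i^{\max}\big(1-k(1-s_i(A_i))\big).\tag{1}$$

**Lemma 5.2.** *Let $k\ge1$, and consider any time in a run of Surcharge$(b,r)$ with online budget at least $1$.*

*(a) On $\mathcal I_\gamma^{\rm val}$, if $r=k-1$ and all agents are $(b+1,k)$-protected, then the allocation is $\frac1{b+1}$-FEF$k$.*

*(b) On $\mathcal I_\gamma^{\rm com}$, if $r=k$, $b\ge1$, and all agents are $(b,k)$-protected, then the allocation is $\frac1b$-FEF$k$.*

**Lemma 5.3.** *Run Surcharge$(b,r)$ on $\mathcal I^{\rm val}_\gamma$.*

*(a) If $r\ge b$ and the online budget is at least $\ell/b$, then no good is ever blocked.*

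*(b) Let the online budget be $1$, let $r=k-1$, and let*
$$b=2e^2\gamma^{1/k}\max\Big\{1,\frac{2k^2}{2k+\ln\gamma}\Big\}.$$
*Then every agent is always $(b,k)$-protected.*

*(c) Fix $k\ge1$ and $\zeta>0$. Let the online budget be $1$, let $r=k$, and let $b=(1+\zeta)\gamma^{1/k}$. For all sufficiently large $\gamma$, every agent is always $(b,k)$-protected.*

*Proof sketch.* When $r\ge b$, a claimed good would pass the plain threshold test even after being added to the bundle. There is then no overshoot, and the capacity integral has no error term. When $r<b$, each accepted good multiplies the agent's value by a factor depending on its size. A concavity argument bounds the product of these factors from below and yields (1). Both lemmas are proved in Appendix B.

### 5.2 Proof of Theorem 5.1

*Upper bounds on the factor.* Suppose that $1/c$ is guaranteed on $\mathcal I_\gamma^{\rm com}$. Theorem 4.1(b) gives

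$$c\ge\ell+\frac{\ell-k}{m}+O(m^{-2})\qquad(m\to\infty).$$

Hence $\alpha_k^{\rm com}\le1/\ell$ for every $k$. If $k<\ell$, one sufficiently large $m$ shows that $\alpha_k^{\rm com}<1/\ell$.

For $k<\ell$, let $d=\lceil k^2/\ell\rceil$. Then $d\le k<\ell\le c$, so Theorem 4.1(a) gives $\gamma\le(2c/d)^{k+d-1}$. Also,

$$\frac1k-\frac1{k+d-1}\le\frac{d-1}{k^2}\le\frac1\ell\qquad\text{and}\qquad\gamma^{1/\ell}\le e .$$

Therefore $c\ge d\,\gamma^{1/k}/(2e)\ge D_k(\gamma)/(2e)$.

Taking $d=1$ instead gives $\gamma\le c(1+c)^{k-1}$ for every $k$. Thus $c\ge\gamma$ for $k=1$, and $c\ge\gamma^{1/k}-1$ in general.

*Lower bounds on the factor.* For (a), the greedy algorithm of [5, Theorem 5.1] guarantees $(1/\gamma)$-FEF1 on $\mathcal I^{\rm val}_\gamma$. For (b), combine Lemmas 5.3(c) and 5.2(b). For (c), run Surcharge$(\ell,k)$ and apply Lemmas 5.3(a) and 5.2(b). For (d), run Surcharge$(\ell,k-1)$ and apply Lemmas 5.3(a) and 5.2(a).

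Part (d) implies the general bound when $k\ge\ell+1$. Otherwise, take $b$ from Lemma 5.3(b), so that Lemma 5.2(a) gives the factor $1/(b+1)$. If $k<\ell$, then $b\le4e^2D_k(\gamma)$, because $2k+\ln\gamma\ge\ell$. If $\ell\le k<\ell+1$, then $b\le2e^3k\le4e^3\ell$. In both cases $b+1\le82D_k(\gamma)$. ∎

## 6 Resource Augmentation without a Size Bound

For online budget $1+\varepsilon$, define

$$\bar\alpha:=\min\Big\{1,\frac{1+\varepsilon}{\ell}\Big\}.$$

Cohen et al. [5, Theorem 6.3] obtain $\bar\alpha$ as the limiting FEF1 factor on $\mathcal I_\gamma^{\rm com}$ when sizes tend to zero. The surcharge attains it for arbitrary sizes once $k\ge1/\bar\alpha$. In particular, one removal suffices when $\bar\alpha=1$.

**Theorem 6.1.** *Let the online budget be $1+\varepsilon$.*

*(a) If $k\ge1/\bar\alpha$, then Surcharge$(1/\bar\alpha,k)$ guarantees $\bar\alpha$-FEF$k$ on $\mathcal I^{\rm com}_\gamma$, and no larger factor can be guaranteed. Exact FEF1 can be guaranteed on $\mathcal I^{\rm com}_\gamma$ if and only if $\varepsilon\ge\ln\gamma$.*

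*(b) If $\alpha\in(0,1)$ and $1+\varepsilon\ge\ell/(1-\alpha)$, then Surcharge$(1/\alpha-1,0)$ guarantees $\alpha$-FEF1 on $\mathcal I^{\rm val}_\gamma$.*

The proof is in Appendix C. For any constant factor, both parts use an online budget of order $1+\ln\gamma$. The arbitrary-size guarantee of [5, Theorem 6.1] requires a budget of order $\gamma$.

## 7 Nested Thresholds for Heterogeneous Agents

Lemma 5.2(a) gives $1/(b+1)$ rather than $1/b$ because it uses an agent's bundle twice: once against the goods she declined, and once against those she lost to a rival. We now split the bundle by density, so that each part is used only once.

Let the online budget be $1+\varepsilon$ with $\varepsilon\ge0$. Fix $\eta\in(0,1/2]$ and set

$$\alpha=(1-\eta)\bar\alpha,\qquad a=(1-\eta/2)\bar\alpha,\qquad\sigma=\eta\bar\alpha/4,\qquad q=1+\eta/4 .$$

A *level* is an integer power of $q$. A good $g$ is *small* for $i$ if $v_i(g)>0$ and $s_i(g)\le\sigma$. Its level $\lambda_i(g)$ is then the least level that is at least $\rho_i(g)$. A level $\tau$ is *saturated* for $i$ if

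$$v_i(\{h\in A_i:\lambda_i(h)\le\tau\})\ge a\tau .$$

> **Algorithm 2: Nested-Threshold.** On the arrival of $g$:
>
> 1. Agent $i$ is *open* to $g$ if $g$ is small for her and no level $\tau\ge\lambda_i(g)$ is saturated for her.
> 2. Give $g$ to an open agent, or to charity if there is none.

At any time, let $\tau_i$ be the highest level saturated for $i$, or $0$ if there is none. Let $H_i$ be the set of arrived goods that are small for $i$ and have level above $\tau_i$.

**Lemma 7.1.** *On $\mathcal I_\gamma$, however the open agent is chosen, the algorithm maintains $s_i(A_i)\le1+\varepsilon$. Moreover:*

*(i) Agent $i$ was open to every good of $H_i$ when it arrived. In particular, charity holds none of $H_i$.*

*(ii) $v_i(A_i\setminus H_i)\ge a\tau_i$.*

*(iii) If $S$ is feasible for $i$, the goods of $S\setminus H_i$ that are small for $i$ are worth at most $\tau_i$ to her in total.*

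Thus $A_i\setminus H_i$ accounts for all small goods of low density, and it remains to share $H_i$ fairly. Under common valuations, this can be done deterministically.

**Theorem 7.2.** *There is $\sigma_0=\sigma_0(n,\gamma,\eta,\varepsilon)>0$ such that a deterministic version of Nested-Threshold guarantees $(1-\eta)\bar\alpha$-FEF1 on every instance of $\mathcal I_\gamma^{\rm val}$ with all sizes at most $\sigma_0$.*

Together with Proposition 4.2, this shows that for each $n$ the small-goods frontier is exactly $\bar\alpha$, also with agent-specific sizes and budgets. A random choice removes both the size bound and the assumption of common valuations, at the cost of more removals.

**Theorem 7.3.** *Let $\delta\in(0,1)$, and let Nested-Threshold choose uniformly among the open agents. On every fixed instance of $\mathcal I_\gamma$, the final allocation is $(1-\eta)\bar\alpha$-FEF$k$ with probability at least $1-\delta$, for*

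$$k=O\Big(\frac1\eta\ln\frac{n\gamma}{\eta\delta}\Big).$$

The hidden constant is absolute. By Proposition 4.2, a factor $\alpha'\in(\bar\alpha,1]$ has worst-case success probability at most $\bar\alpha/\alpha'<1$, whatever $k$ is. Hence $\bar\alpha$ is the exact threshold for high-probability guarantees in the general model. The proofs for this section are in Appendix D.

## 8 Conclusion and Future Work

With arbitrary sizes, the number of removed goods governs the cost of allocating online. Each fixed $k$ gives a factor of order $\gamma^{-1/k}$, and about $\ln\gamma$ removals recover the small-goods frontier.

Several questions remain. For $1<k<\ell$, we do not know the exact factor at a given finite $\gamma$. With agent-specific sizes, Theorem 5.1(d) leaves a gap between $1/(\ell+1)$ and $1/\ell$, and the augmentation needed for exact FEF1 is unknown. The size bound in Theorem 7.2 is exponentially small in $n$, and it would be useful to improve it.

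## References

[1] M. Aleksandrov, H. Aziz, S. Gaspers, and T. Walsh. Online fair division: Analysing a food bank problem. *IJCAI*, 2015.

[2] M. O. Ball and M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4):950–963, 2009.

[3] S. Barman, A. Khan, S. Shyam, and K. V. N. Sreenivas. Guaranteeing envy-freeness under generalized assignment constraints. *EC*, 2023.

[4] J. Biburger, N. Megow, and G. Shahkarami. Online fair division under eligibility constraints. arXiv:2610.08064, 2026.

[5] S. Cohen, N. Teh, P. W. Goldberg, and M. J. Wooldridge. Online fair division with budget constraints. arXiv:2607.23310, 2026.

[6] S. Cohen, N. Teh, and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

[7] T. Hu, L. Mei, and G. Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740, 2026.

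[8] E. Lim and N. Teh. Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488, 2026.

[9] J. Lorenz, K. Panagiotou, and A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55, 2009.

[10] A. Marchetti-Spaccamela and C. Vercellis. Stochastic on-line knapsack problems. *Mathematical Programming* 68, 1995.

[11] T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

[12] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## A Omitted Proofs for Section 4

Fix integers $Q>k$ and $M\ge1$, and in this appendix let $q=\gamma^{1/M}$. The *ascending sequence* has phases $j=0,\dots,M$. Phase $j$ consists of $\lceil n(1+\varepsilon)+1\rceil Q$ goods of size $1/Q$ and density $q^j$.

The agents together can hold at most $n(1+\varepsilon)Q$ such goods. Charity therefore receives $Q$ goods from each completed phase, and these form a feasible set. If the allocation after phase $j$ is $\alpha$-FEF$k$, then

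$$v(A_1)\ge\alpha q^j(1-k/Q).\tag{2}$$

This remains true if other goods precede the sequence.

### A.1 Proof of Theorem 4.1

Let $\alpha=1/c$. By Remark 3.2, the algorithm is $\alpha$-FEF$k$ after every arrival. Write $w$ and $s$ for the current value and size of $A_1$, and put $c'=qc/(1-k/Q)$. Goods in phase $0$ have density $1$, and for later goods we can apply (2) to the preceding phase. So each good $g$ of the ascending sequence satisfies, on arrival,

$$\rho(g)\le\max\{1,c'w\}.\tag{3}$$

**Part (a).** Take $Q=k+d$, so that $c'=qcQ/d$, and fix $0<\xi<\alpha d/Q$. First release $nk+1$ goods of density $1$ and total size $\xi$. Agent 1 must receive one of them. Otherwise her value is zero, while one of the $n$ other recipients holds $k+1$ of these goods.

Now release the ascending sequence. Agent 1 has room for at most $Q-1$ of its goods. By (2), her value after phase $0$ is at least $\alpha d/Q>\xi$. Her first good from the sequence therefore comes from phase $0$, and just after receiving it she has $1/Q\le w\le1/Q+\xi$.

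From then on, $c'w\ge qc/d\ge1$. By (3), each further good multiplies $w$ by at most $1+c'/Q=1+qc/d$. There are at most $Q-2$ further goods. Applying (2) to the last phase gives

$$\frac{\gamma d}{cQ}\le\Big(\frac1Q+\xi\Big)\Big(1+\frac{qc}d\Big)^{Q-2}.$$

Letting $\xi\to0$ and $M\to\infty$ proves (a).

**Part (b).** Take $Q\ge m$ and release the ascending sequence alone. Define

$$\Phi(s)=\begin{cases}s&\text{if }s\le1/c',\\ e^{c's-1}/c'&\text{if }s>1/c'.\end{cases}$$

This function is increasing and convex. It satisfies $\Phi'=\max\{1,c'\Phi\}$ and $\Phi(s)\le e^{c's-1}/c'$.

We claim that $w\le\Phi(s)$ throughout the sequence. This holds initially. If it holds before agent 1 receives a good, then by (3) her new value is at most $\Phi(s)+\Phi'(s)/Q\le\Phi(s+1/Q)$.

If $s$ ever exceeds $1-1/m$, interrupt the sequence at once and release $(n+1)m$ goods of size $1/m$ and density $\gamma$. Agent 1 can take none of them, and charity receives at least $m$. Hence $w\ge\alpha\gamma(1-k/m)$. If the sequence is never interrupted, the same inequality follows from (2), because $Q\ge m$.

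In both cases $s\le1-1/m+1/Q$, and so

$$\frac\gamma c\Big(1-\frac km\Big)\le\frac1{c'}\exp\Big(c'\Big(1-\frac1m+\frac1Q\Big)-1\Big).$$

As $M,Q\to\infty$ we have $c'\to c$. Taking logarithms proves (b). ∎

### A.2 Proof of Proposition 4.2

Take $Q>\max\{k,1/\sigma\}$. Let $W_j$ be the value of agent 1 after phase $j$ of the ascending sequence, with $W_{-1}=0$.

Replacing all goods after phase $j$ by zero-value goods of the same size does not change the distribution of $W_j$. On that instance the algorithm succeeds with probability at least $p$. By (2), $\mathbb E W_j\ge p\alpha q^j(1-k/Q)$.

On the full sequence, the size of agent 1's bundle is

$$\sum_{j=0}^M\frac{W_j-W_{j-1}}{q^j}=\frac{W_M}{q^M}+\Big(1-\frac1q\Big)\sum_{j<M}\frac{W_j}{q^j}.$$

Taking expectations gives

$$1+\varepsilon\ge p\alpha(1-k/Q)\big(1+M(1-\gamma^{-1/M})\big).$$

The right side tends to $p\alpha\ell$ as $M,Q\to\infty$. ∎

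### A.3 Proof of Proposition 4.3

Let $R=1+2/\alpha$ and $P=\lceil2kR^{2k}\rceil$. The good in round $t$ is worth $R^t$ to agent 1. It is worth $R^p$ to agent 2, where $p$ is the number of consecutive goods immediately before it that were not given to agent 1.

Stop when $2k+1$ consecutive goods have avoided agent 1, or when she receives her $P$th good. At most $T=(2k+1)P$ goods arrive. Set $s_i=v_i/W$ for any $W\ge TR^T$. Then the spread is $1$, every set is feasible, and the goods are as small as we like.

Suppose that the first stopping condition occurs, with the run of goods starting in round $t$. Agent 2 or charity holds $k+1$ of these goods, each worth at least $R^t$ to agent 1. Her own bundle is worth less than $R^t/(R-1)<\alpha R^t$. This violates $\alpha$-FEF$k$.

Suppose that the second condition occurs. A good of $A_1$ worth $R^p$ to agent 2 ends a run of $p$ goods outside $A_1$. Their total $v_2$-value is less than $R^p/(R-1)=\alpha R^p/2$. These runs cover all goods outside $A_1$, so

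$$v_2(A_2)<\tfrac\alpha2\,v_2(A_1).$$

On the other hand, $v_2(A_1)\ge P$, and any $k$ goods are worth at most $kR^{2k}\le P/2$ to agent 2. Thus $v_2(A_1\setminus X)\ge v_2(A_1)/2$ whenever $|X|\le k$. This again violates $\alpha$-FEF$k$. ∎

## B Omitted Proofs for Section 5

Let $\psi(x)=x/(1-rx)$ for $0<x\le1/(r+1)$. For a good with $s_i(g)\le1/(r+1)$, the claim test of Algorithm 1 is equivalent to

$$v(g)>b\,v(A_i)\,\psi(s_i(g)).\tag{4}$$

With $y=(r+1)x\in(0,1]$, we have

$$\psi(x)=\frac{y}{1+r(1-y)}\le y.\tag{5}$$

Claimed goods are relevant to the claiming agent. The algorithm is unchanged if all values are multiplied by a positive constant. When analyzing one agent, we may therefore assume that her relevant densities lie in $[1,\gamma]$.

### B.1 Three Auxiliary Lemmas

**Lemma B.1 (Capacity).** *In an instance of $\mathcal I_\gamma$, let $g_1,\dots,g_p$ be relevant to $i$, and let $w_t=v_i(\{g_1,\dots,g_t\})$. If $w_t\le a\rho_i(g_t)$ for every $t$, then $s_i(\{g_1,\dots,g_p\})\le a\ell$.*

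*Proof.* Scale $v_i$ so that the densities lie in $[1,\gamma]$, and put $w_0=0$. For $u\in(w_{t-1},w_t]$ we have $1/\rho_i(g_t)\le\min\{1,a/u\}$. Since $w_p\le a\gamma$,

$$\sum_t s_i(g_t)=\sum_t\int_{w_{t-1}}^{w_t}\frac{du}{\rho_i(g_t)}\le\int_0^{a\gamma}\min\{1,a/u\}\,du=a\ell.\qquad∎$$

**Lemma B.2 (Unclaimed goods).** *In a run of Surcharge$(b,r)$, let $S$ be a set of arrived goods that is feasible for $i$. Let $X$ consist of its $r$ largest goods under $s_i$, or of all of $S$ if $|S|\le r$. The goods of $S\setminus X$ that $i$ did not claim have total value at most $b\,v(A_i)$.*

*Proof.* Assume that $S\setminus X\neq\varnothing$, and let $x$ be its largest size. Then $s_i(S\setminus X)\le1-rx$, and in particular $x\le1/(r+1)$. Each unclaimed $g\in S\setminus X$ therefore failed (4). Since $v(A_i)$ never decreases,

$$v(g)\le b\,v(A_i)\,\frac{s_i(g)}{1-rx}.$$

Summing over these goods proves the lemma. ∎

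**Lemma B.3 (Products).** *Let $\mu>0$, $\beta\ge e^{2\mu}$, and $F(y)=1+\beta y e^{-\mu(1-y)}$. Let $m\ge0$ be an integer and $z\in[0,1]$. If $y_1,\dots,y_p\in[0,1]$ have sum at least $m+z$, then*

$$\prod_tF(y_t)\ge(1+\beta)^mF(z).$$

*Proof.* Put $\theta=\beta e^{-\mu}\ge e^\mu\ge2\mu$. Differentiating gives

$$F^2\,(\ln F)''=\theta e^{\mu y}\big(2\mu+\mu^2y-\theta e^{\mu y}\big).$$

This is nonpositive, because $\theta e^{\mu y}\ge2\mu(1+\mu y)$. So $\ln F$ is concave. It is also increasing and vanishes at $0$.

By monotonicity, we may assume that the sum is exactly $m+z$. The concave function $\sum_t\ln F(y_t)$ is minimized at a vertex of the polytope $\{y\in[0,1]^p:\sum_t y_t=m+z\}$. A vertex has at most one fractional coordinate, so the value there is $m\ln F(1)+\ln F(z)$. ∎

### B.2 Proof of Lemma 5.2

Let $c=b+1$ in part (a) and $c=b$ in part (b). Fix an agent $i$, a recipient $j\ne i$, and a set $S\subseteq A_j$ feasible for $i$. Write $w=v(A_i)$.

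First suppose that $S$ contains $k$ goods of size at least $x$, where $x$ is the size of some good that was blocked for $i$. Then $x>1-s_i(A_i)$. Removing these $k$ goods leaves value at most

$$\rho_i^{\max}(1-kx)\le\rho_i^{\max}\big(1-k(1-s_i(A_i))\big)\le cw$$

by (1), as required. We may therefore assume:

$(*)$ For every good blocked for $i$, fewer than $k$ goods of $S$ are at least as large under $s_i$.

**Part (a).** If $i$ was eligible for some good of $S$, let $f$ be the last such good and put $S_0=S\setminus\{f\}$. Otherwise put $S_0=S$.

If $f$ exists, then $j$ is an agent whose value just before receiving $f$ was at most $w$. All goods of $S_0$ for which $i$ was eligible were already in $A_j$ at that time. They thus have total value at most $w$.

Let $X$ consist of the $k-1$ largest goods of $S_0$, or of all of $S_0$ if it has fewer. By $(*)$, no good of $S_0\setminus X$ was blocked for $i$. By Lemma B.2, its unclaimed goods are worth at most $bw$. Hence $v(S_0\setminus X)\le(b+1)w$, and at most $k$ goods were removed.

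**Part (b).** Suppose that $j$ is charity, and remove the $k$ largest goods of $S$. Agent $i$ was eligible for none of the remaining goods. By $(*)$, none of them was blocked for her. They were therefore unclaimed, and Lemma B.2 bounds their value by $bw$.

Suppose that $j$ is an agent. Remove the goods of $S$ that were blocked for $i$; by $(*)$ there are at most $k-1$. If any goods remain, also remove the last of them to arrive, $f$.

If $i$ had been strictly poorer than $j$ when $f$ arrived, she would have claimed $f$, since sizes and densities are common. As $f$ was not blocked for her, she would have been eligible. This contradicts the choice of $j$. So $j$ had value at most $w$ at that time, and the remaining goods are worth at most $w\le bw$. ∎

### B.3 Proof of Lemma 5.3

**Part (a).** Suppose that $i$ claims $g$. List her goods in order of arrival, followed by $g$, and let $w_t$ be the value of the first $t$ goods in the list. Each of them was claimed when her bundle consisted of its predecessors, so

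$$b\,w_t\le b\,w_{t-1}+r\,v(g_t)<\rho_i(g_t).$$

Lemma B.1 gives $s_i(A_i\cup\{g\})\le\ell/b$. Hence $g$ fits.

**Part (b).** Set $\beta=e^2\gamma^{1/k}$ and $\mu=\min\{k,\frac12\ln\beta\}$. Then $b=2\beta k/\mu$, and Lemma B.3 applies with these parameters.

Suppose that agent $i$ has value $w$ and receives a good $g$ of size $x=y/k$. Its density is at least $1$, so (5) gives $v(g)\ge x\ge\psi(x)/k$. Averaging this inequality with (4) yields

$$v(g)\ge\frac{b\,\psi(x)}2\Big(w+\frac1{kb}\Big).$$

Since $\mu\le k$,

$$1+(k-1)(1-y)\le\frac k\mu\big(1+\mu(1-y)\big)\le\frac k\mu\,e^{\mu(1-y)}.$$

By (5), it follows that $1+b\psi(x)/2\ge F(y)$. Thus receiving $g$ multiplies the quantity $1+kb\,v(A_i)$ by at least $F(y)$. This quantity starts at $1$.

At any time, let $z=1-k(1-s_i(A_i))\le1$. If $z\le0$, then (1) is trivial. Otherwise, the numbers $y$ of her goods sum to $k\,s_i(A_i)=k-1+z$. Lemma B.3 gives

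$$1+kb\,v(A_i)\ge(1+\beta)^{k-1}F(z)\ge1+\beta^ke^{-k}z=1+e^k\gamma z .$$

Hence $b\,v(A_i)\ge\gamma z\ge\rho_i^{\max}z$, which is (1).

**Part (c).** Let $\gamma$ be large enough that $b\ge e^{2k}$. Use Lemma B.3 with $\beta=b$ and $\mu=k$, and put

$$\xi=b^{-1/2},\qquad U=b(k+1)\,v(A_i).$$

List agent $i$'s goods in order of arrival, with sizes $y_t/(k+1)$. By (4), (5), and the inequality $1+k(1-y)\le e^{k(1-y)}$, her $t$th good multiplies $U$ by at least $F(y_t)$.

Suppose that some good has been blocked for her. Its size is at most $1/(k+1)$, so $\sum_ty_t=k+z$ with $z\in(0,1]$. Since $1-k(1-s_i(A_i))=(1+kz)/(k+1)$, it suffices to prove $U\ge\gamma(1+kz)$.

Let $t_0$ be the first index with $y_1+\dots+y_{t_0}\ge\xi$. Densities are at least $1$ and $b\xi^2=1$. So, just after she receives that good,

$$U\ge b\max\{\xi,y_{t_0}\}\ge\frac{1+by_{t_0}}{1+\xi}\ge\frac{F(y_{t_0})}{1+\xi}.$$

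At the current time, therefore, $(1+\xi)U\ge\prod_{t\ge t_0}F(y_t)$, where $\sum_{t\ge t_0}y_t\ge k+z-\xi$. We apply Lemma B.3 in two cases.

- If $z\ge2\xi$, the product is at least $b^kF(z/2)\ge b^k(1+e^kz/2)\ge b^k(1+kz)$.
- If $z<2\xi$, the product is at least $b^{k-1}F(1-\xi)\ge b^k(1-\xi)e^{-k\xi}$, while $1+kz\le e^{2k\xi}$.

In both cases,

$$U\ge\frac{1-\xi}{1+\xi}\,e^{-3k\xi}\,(1+\zeta)^k\,\gamma\,(1+kz).$$

As $\gamma\to\infty$ we have $\xi\to0$, so the coefficient of $\gamma(1+kz)$ eventually exceeds $1$. ∎

## C Omitted Proof for Section 6

**Proof of Theorem 6.1.** For (a), let $b=1/\bar\alpha\ge1$. Then $k\ge b$ and $\ell/b\le1+\varepsilon$. No good is blocked, by Lemma 5.3(a), so Lemma 5.2(b) gives $\bar\alpha$-FEF$k$. Proposition 4.2 with $p=1$ excludes every larger factor, for every $k$. The statement about exact FEF1 follows because $\bar\alpha=1$ exactly when $\varepsilon\ge\ln\gamma$.

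For (b), let $b=1/\alpha-1$. If $i$ claims $g$, then $v(A_i)<\rho_i(g)/b$ and $v(g)\le\rho_i(g)$. Hence

$$v(A_i)+v(g)<\Big(1+\frac1b\Big)\rho_i(g)=\frac{\rho_i(g)}{1-\alpha}.$$

Apply Lemma B.1 to her goods in order of arrival, followed by $g$. It gives $s_i(A_i\cup\{g\})\le\ell/(1-\alpha)\le1+\varepsilon$. So no good is blocked, and Lemma 5.2(a) with $k=1$ gives the factor $1/(b+1)=\alpha$. ∎

## D Omitted Proofs for Section 7

The goods that are small for a given agent occupy at most $2+\ln\gamma/\ln q$ levels. This is at most $K:=\lceil8\ell/\eta\rceil$.

### D.1 Proof of Lemma 7.1

For every level $\tau$, the algorithm maintains

$$v_i(\{h\in A_i:\lambda_i(h)\le\tau\})\le(a+\sigma)\tau .$$

Indeed, adding $g$ affects only the levels $\tau\ge\lambda_i(g)$. These were unsaturated, and $v_i(g)\le\sigma\rho_i(g)\le\sigma\tau$.

List $A_i$ in nondecreasing order of density. Its first $t$ goods are worth at most $(a+\sigma)\lambda_i(g_t)\le(a+\sigma)q\,\rho_i(g_t)$. By Lemma B.1,

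$$s_i(A_i)\le(a+\sigma)q\ell=(1-\eta/4)(1+\eta/4)\,\bar\alpha\ell\le1+\varepsilon .$$

A saturated level stays saturated. If $i$ was not open to a small good $g$, then $\tau_i\ge\lambda_i(g)$ from that time on. This proves (i). Statement (ii) says that $\tau_i$ is saturated, and is trivial if $\tau_i=0$. The goods in (iii) have density at most $\tau_i$ and total size at most $1$. ∎

### D.2 Proof of Theorem 7.2

Let $J=(K+1)^n$ and $\sigma_0=\eta\sigma/((J+1)\gamma^2)\le\sigma$. Zero-value goods go to charity, and we ignore them. Every other good is small for all agents.

When the first such good $g_1$ arrives, compute $u=\min_i\rho_i(g_1)/\gamma$. By the spread bound, every density of every agent is at least $u$. For an agent attaining the minimum, every density is at most $\gamma^2u$. Since valuations are common, every good is worth at most $\Delta:=\gamma^2\sigma_0u$. Note that

$$(J+1)\Delta=\eta\sigma u.\tag{6}$$

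Every saturated level is at least $u$, because it is at least the level of some good.

**First stage.** While some agent has value below $\sigma u$, give the arriving good to a poorest agent. Her value is below $au$, so she has no saturated level and is open.

During this stage, removing the last good from any agent's bundle leaves value at most that of every other agent. The allocation is therefore FEF1. When the stage ends, each agent has value in $[\sigma u,\sigma u+\Delta]$.

**Second stage.** We use the standard device of balancing each type separately. The *type* of a good records which agents are open to it and its level for each of them. There are at most $J$ types. Give the good to an open agent who has received the least value from that type during the second stage. Within each type, the totals of the open agents differ by at most $\Delta$, and the other agents receive nothing.

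Fix a time in this stage and two agents $i\ne j$. By Lemma 7.1(i), the second-stage goods in $H_i$ are exactly those whose type shows $i$ open with level above $\tau_i$. They form a union of types. So the value that $j$ received from them exceeds the value that $i$ received by at most $J\Delta$.

If $\tau_i=0$, then $H_i$ contains all goods. By (6) and the first stage,

$$v(A_j)\le v(A_i)+(J+1)\Delta\le(1+\eta)\,v(A_i).$$

Since $\alpha\le1-\eta$, we obtain $\alpha v(A_j)\le v(A_i)$.

If $\tau_i>0$, then $\tau_i\ge u$. Including the first-stage goods of $j$,

$$v(A_j\cap H_i)\le v(A_i\cap H_i)+\sigma u+(J+1)\Delta\le v(A_i\cap H_i)+\tfrac\eta2\,\tau_i .$$

Also $\alpha(1+\eta/2)\le a$. For every $S\subseteq A_j$ feasible for $i$, parts (ii) and (iii) of Lemma 7.1 now give

$$\alpha v(S)\le\alpha(1+\eta/2)\,\tau_i+v(A_i\cap H_i)\le a\tau_i+v(A_i\cap H_i)\le v(A_i).$$

Finally, a feasible subset $S$ of the charity bundle avoids $H_i$. Thus $\alpha v(S)\le a\tau_i\le v(A_i)$. ∎

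### D.3 Proof of Theorem 7.3

Fix the instance. The final set $H_i$ is random. However, it is either empty or one of at most $K$ *candidate sets* determined by the instance, namely the nonempty sets of the form $\{g\text{ small for }i:\lambda_i(g)>\tau\}$.

**A tail bound.** Fix agents $i\ne j$ and a candidate set $H$ for $i$. Order $H$ by nonincreasing $v_i$, breaking ties in a fixed way. Let $H^{(m)}$ consist of its first $m$ goods.

For $g\in H$, let $p_g$ be the probability that $i$ receives $g$, conditional on the history before $g$. Then $p_g\ge1/n$ if $i$ is open to $g$, and $p_g=0$ otherwise. Define

$$Z_g=(1-\eta)\,\mathbf 1[\,i\text{ is open to }g\text{ and }j\text{ receives it}\,]-\mathbf 1[\,i\text{ receives }g\,].$$

The two events are disjoint, and the first has conditional probability at most $p_g$. Let $\theta=\eta/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E[e^{\theta Z_g}\mid\text{history}]\le1+p_g\big(e^{\theta(1-\eta)}+e^{-\theta}-2\big)\le1+p_g(2\theta^2-\theta\eta)\le e^{-p_g\eta^2/8}.$$

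Conditioning successively, in order of arrival, gives

$$\mathbb E\exp\Big(\sum_{g\in H^{(m)}}\big(\theta Z_g+p_g\eta^2/8\big)\Big)\le1 .$$

If $i$ is open to all of $H$, then $\sum_{g\in H^{(m)}}p_g\ge m/n$. By Markov's inequality,

$$\Pr\Big[\,i\text{ is open to all of }H\ \text{ and }\sum_{g\in H^{(m)}}Z_g>t\,\Big]\le\exp\Big(-\frac{\eta t}4-\frac{\eta^2m}{8n}\Big).$$

The sum of these bounds over $m\ge1$ is at most $(8n/\eta^2)e^{-\eta t/4}$. Choose

$$t=\frac4\eta\ln\frac{8n^3K}{\eta^2\delta}.$$

There are at most $n^2K$ triples $(i,j,H)$. So, with probability at least $1-\delta$, none of these events occurs. Assume this from now on.

**From counts to values.** Let $k_0=\lceil2t\rceil\ge t/(1-\eta)$. By Lemma 7.1(i), agent $i$ was open to all of $H_i$. Hence, for every agent $j\neq i$ and every $m$,

$$|A_i\cap H_i^{(m)}|\ge(1-\eta)\max\big\{0,\ |A_j\cap H_i^{(m)}|-k_0\big\}.$$

Let $X_0$ consist of the first $k_0$ goods of $A_j\cap H_i$ in the value order, or of all of them if there are fewer. The maximum above equals $|(A_j\setminus X_0)\cap H_i^{(m)}|$.

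Let $\nu_1\ge\nu_2\ge\cdots$ be the $v_i$-values of the goods in $H_i$, followed by $0$. Every $Y\subseteq H_i$ satisfies $v_i(Y)=\sum_m(\nu_m-\nu_{m+1})\,|Y\cap H_i^{(m)}|$. Consequently,

$$v_i(A_i\cap H_i)\ge(1-\eta)\,v_i\big((A_j\cap H_i)\setminus X_0\big).\tag{7}$$

This also holds when $H_i$ is empty. It holds for charity with $X_0=\varnothing$, since charity has no good of $H_i$.

**Fairness.** Let $j\neq i$ be any recipient, and let $S\subseteq A_j$ be feasible for $i$. Let $X$ consist of $S\cap X_0$ and the goods of $S$ with $s_i(g)>\sigma$. There are fewer than $1/\sigma\le4\ell/\eta$ goods of the second kind. Every good of $S\setminus X$ that $i$ values positively is small for her.

By Lemma 7.1, inequality (7), and $\alpha\le\min\{a,1-\eta\}$,

$$\alpha\,v_i(S\setminus X)\le a\tau_i+(1-\eta)\,v_i\big((A_j\cap H_i)\setminus X_0\big)\le v_i(A_i\setminus H_i)+v_i(A_i\cap H_i)=v_i(A_i).$$

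Finally, $|X|\le k_0+4\ell/\eta=O\big(\eta^{-1}\ln(n\gamma/(\eta\delta))\big)$. ∎
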